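# Sharp lower bounds for coderivative formulas and estimates over convex polyhedra with linearly dependent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the active constraints of a convex polyhedron are linearly independent, each nonempty value of the coderivative of its normal cone mapping is one explicit convex cone. Otherwise this cone is only an upper estimate. We determine how far these results of Henrion, Mordukhovich and Nam can be improved by allowing several convex pieces. For $n+d$ active constraints of rank $n\ge2$, every coderivative value is a union of at most
$$\Phi(n,d)=\binom{\lfloor (n-1)/2\rfloor+d}{d}+\binom{\lfloor (n-2)/2\rfloor+d}{d}-1$$
convex cones, and this bound is attained. Our main result is that approximation saves asymptotically nothing in the worst case. For fixed $d\ge1$ and $\varepsilon<1$, upper estimates with relative Euclidean error $\varepsilon$ require $(1-o(1))\Phi(n,d)$ convex pieces as $n\to\infty$, although every upper estimate has relative error at most $1$. We also show that the distance to a coderivative value is NP-hard to approximate. Under the strong exponential time hypothesis, the optimal exponent of its running time is $d+O(1)$.

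*Key words and phrases.* Variational analysis, polyhedral sets, coderivatives and second-order subdifferentials, constraint qualifications, lower bounds.

## 1 Introduction

Stability and optimality conditions for variational inequalities over a *convex polyhedron*
$$\Theta:=\{x\in X\mid \langle a_i,x\rangle\le0,\ i=1,\dots,m\},\qquad a_i\in X^*,\tag{1.1}$$
in a reflexive Banach space $X$ are commonly expressed through the limiting *coderivative* $D^*\mathcal F$ of the normal cone mapping $\mathcal F(x):=N(x;\Theta)$. Their usefulness depends on having a manageable description of this coderivative.

Following the finite-dimensional results of Dontchev and Rockafellar [4] and of Henrion and Römisch [8], Henrion, Mordukhovich and Nam [7] gave three such descriptions. The first is always exact, but it is a union over as many as $3^m$ pairs of index sets. The second is a single convex cone, which is exact when the active generators $a_i$ are *linearly independent*. The third states that the same cone is an *upper estimate* in general. Related formulas were later obtained for generalized polyhedra [2], piecewise linear functions [17], and nonlinear inequality systems [6].

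Two questions remain. How long must an exact formula be when linear independence fails? Can the upper estimate be made reasonably accurate by using a moderate number of convex pieces? We answer both in terms of the *rank* $n$ of the active generators and their *defect* $d$, which is their number minus $n$.

Section 2 collects the tools. In Section 3 we prove that the worst-case number of convex pieces in an exact formula is precisely
$$\Phi(n,d):=\binom{\lfloor (n-1)/2\rfloor+d}{d}+\binom{\lfloor (n-2)/2\rfloor+d}{d}-1,\qquad n\ge2,\ d\ge0.\tag{1.2}$$
Thus $\Phi(n,0)=1$, in agreement with [7], and $\Phi(n,1)=n-1$. For fixed $d\ge1$ we have $\Phi(n,d)=2^{1-d}n^d/d!+O(n^{d-1})$.

Section 4 contains the main theorem. Fix $d\ge1$ and any relative Euclidean error $\varepsilon<1$. As $n\to\infty$, the worst-case number of convex pieces in an upper estimate of this accuracy is asymptotic to $\Phi(n,d)$. Not even the leading constant improves on that of the exact formula.

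Section 5 turns to running time, and so covers methods that never list convex pieces.

We write $\operatorname{cone}$ and $\operatorname{span}$ for the convex conic and linear hulls, both equal to $\{0\}$ for the empty set. Vector inequalities and the product $\circ$ are componentwise, and $\mathbf 1$ is a vector of ones. All norms in Sections 4 and 5 are Euclidean.

## 2 Basic Definitions and Preliminaries

Fix $(\bar x,\bar x^*)\in\operatorname{gph}\mathcal F$. The *coderivative value* at $u\in X$ is
$$D(u):=D^*\mathcal F(\bar x,\bar x^*)(u)=\{v\in X^*\mid (v,-u)\in N((\bar x,\bar x^*);\operatorname{gph}\mathcal F)\},$$
where $N$ is the limiting normal cone. This construction is local. We therefore discard the inactive constraints and assume that all $m=n+d$ constraints are active at $\bar x$.

For $x\in\Theta$ put $I(x):=\{i\mid\langle a_i,x\rangle=0\}$. Let $I_<$, $I_0$ and $I_>$ be the sets of indices for which $\langle a_i,u\rangle$ is negative, zero and positive, respectively.

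**Theorem 2.1 (general coderivative formula [7, Corollary 4.3]).** *We have $v\in D(u)$ if and only if there are $x\in\Theta$ and $P\subset Q:=I(x)$ such that $P\subset I_0$, $Q\cap I_<=\emptyset$, $\bar x^*\in\operatorname{cone}\{a_i\mid i\in P\}$, and*
$$v\in\operatorname{span}\{a_i\mid i\in P\}+\operatorname{cone}\{a_i\mid i\in Q\setminus P\}.$$

To each $x\in\Theta$ we attach the convex cone
$$E(x):=\operatorname{span}\{a_i\mid i\in I(x)\cap I_0\}+\operatorname{cone}\{a_i\mid i\in I(x)\cap I_>\}.$$
Theorems 4.5 and 4.6 of [7] say that $D(u)\subset E(0)$, with equality if $d=0$ and $D(u)\ne\emptyset$. (The words "cone" and "span" are interchanged in formulas (4.32) and (4.37) of the preprint; we quote what is proved there.)

**Definition 2.2 (accuracy of upper estimates).** Let $X$ be Euclidean and $D(u)\neq\emptyset$. A set $U\supset D(u)$ is an *$\varepsilon$-estimate* of $D(u)$ if
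$$\operatorname{dist}(v;D(u))\le\varepsilon\|v\|\quad\text{for all }v\in U.$$
Let $\kappa_\varepsilon(n,d)$ be the least $k$ such that every nonempty coderivative value of rank $n$ and defect $d$ has an $\varepsilon$-estimate that is a union of $k$ convex sets.

The convex sets here are arbitrary and may depend on all the data, including $u$. The case $\varepsilon=0$ means an exact formula. Since $0\in D(u)$, every superset of $D(u)$ is a $1$-estimate.

We use three classical results.

**Theorem 2.3 (upper bound theorem [16]).** *Let $k,d\ge1$. A polytope described by $k+d$ inequalities in a $k$-dimensional affine space has at most $\Phi(k+1,d)+1$ vertices. For $k\ge2$ this number is attained by a simple $k$-polytope with $k+d$ facets, namely the polar of a cyclic polytope.*

**Theorem 2.4 (Hoffman's error bound [9]).** *For a polyhedral cone $C\subset\mathbb R^n$ and a matrix $H$ there is $c>0$ such that $\operatorname{dist}(y;C\cap\ker H)\le c\|Hy\|$ for all $y\in C$.*

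**Theorem 2.5 (concentration on the cube).** *If $A,A'\subset\{-1,1\}^g$ both have at least $\alpha2^g$ elements, where $\alpha>0$, then their Hamming distance is at most $\sqrt{2g\ln(1/\alpha)}$.*

The last statement follows from the bounded differences inequality [15]: apply the two tail bounds $e^{-2s^2/g}$ to the Hamming distance from $A$.

## 3 Computing Coderivatives with the Optimal Number of Convex Pieces

Call $x\in\Theta$ *admissible* if $\langle\bar x^*,x\rangle=0$ and $\langle a_i,x\rangle<0$ for all $i\in I_<$.

**Lemma 3.1 (representation via admissible points).** *If $\langle\bar x^*,u\rangle\ne0$, then $D(u)=\emptyset$. Otherwise*
$$D(u)=\bigcup\{E(x)\mid x\text{ is admissible}\}.\tag{3.1}$$

**Proof.** Let $v,x,P,Q$ be as in Theorem 2.1. The generators indexed by $P$ vanish at $x$ and at $u$, and hence so does $\bar x^*$. Thus $x$ is admissible and $v\in E(x)$.

Conversely, let $\langle\bar x^*,u\rangle=0$ and let $x$ be admissible. Put $Q:=I(x)$ and $P:=Q\cap I_0$, and write $\bar x^*=\sum\lambda_ia_i$ with $\lambda\ge0$. The equality $\langle\bar x^*,x\rangle=0$ places the support of $\lambda$ in $Q$. Since $\langle a_i,u\rangle\ge0$ on $Q$, the equality $\langle\bar x^*,u\rangle=0$ then places it in $P$. Theorem 2.1 gives $E(x)\subset D(u)$. △

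Admissibility and $E(x)$ depend only on the numbers $\langle a_i,x\rangle$. We may therefore factor out the common kernel of the generators. For the next two theorems, $X=\mathbb R^n$ and $\Theta$ contains no line.

**Theorem 3.2 (vertex formula with no constraint qualification).** *Let $\langle\bar x^*,u\rangle=0$. If $I_<=\emptyset$, then $D(u)=E(0)$. Otherwise fix any $j\in I_<$. For all sufficiently small $\eta>0$, the value $D(u)$ is the union of the cones $E(x)$ over the vertices $x$ of*
$$\Pi:=\{x\in\Theta\mid\langle a_j,x\rangle=-1,\ \ \langle a_i,x\rangle\le-\eta\ \text{ for }i\in I_<\setminus\{j\}\}$$
*that satisfy $\langle\bar x^*,x\rangle=0$.*

**Proof.** The cone $E(x)$ grows with $I(x)$. If $I_<=\emptyset$, then $0$ is admissible, which gives the first assertion.

Otherwise let $\Pi_0:=\Pi\cap\{\bar x^*\}^\perp$. This is a possibly empty face of $\Pi$, and all its points are admissible. Admissible points have only finitely many active sets. Choose an admissible representative of each, scaled so that $\langle a_j,x\rangle=-1$. For small $\eta$ all the representatives lie in $\Pi_0$.

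The smallest face of $\Pi_0$ containing a representative $x$ has a vertex $x'$, because $\Pi_0$ contains no line. Then $I(x)\subset I(x')$, and the claim follows from (3.1). △

**Theorem 3.3 (exact worst-case number of convex pieces).** *Let $n\ge2$ and $d\ge0$.*

**(i)** *Every coderivative value of rank $n$ and defect $d$ is a union of at most $\Phi(n,d)$ cones $E(x)$.*

**(ii)** *Some such value in $\mathbb R^n$ is not a union of fewer than $\Phi(n,d)$ convex sets. Hence $\kappa_0(n,d)=\Phi(n,d)$.*

**Proof.** In (i) we may assume that $D(u)\ne\emptyset$ and $I_<\ne\emptyset$. If all admissible points are multiples of $u$, they are positive multiples, and one piece suffices.

Otherwise take an admissible $x_0$ that is not a multiple of $u$. Along $x_0-tu$, $t\ge0$, the constraints outside $I_<$ remain satisfied. Stop at the first $t$ for which some $j\in I_<$ becomes active. This gives $x_1\in\Theta\setminus\{0\}$ with $\langle a_j,x_1\rangle=0$.

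Apply Theorem 3.2 with this $j$. Then $\Pi$ is the section by $\langle a_j,x\rangle=-1$ of the cone
$$\Gamma:=\{x\mid\langle a_i,x\rangle\le0\ (i\notin I_<),\ \ \langle a_i-\eta a_j,x\rangle\le0\ (i\in I_<\setminus\{j\})\},$$
and $x_1\in\Gamma$. At each vertex of $\Pi$, some $n-1$ linearly independent forms among the $m-1$ defining $\Gamma$ vanish. If these $m-1$ forms have rank $n-1$, then $\Pi$ has at most one vertex.

If they have rank $n$, then $d\ge1$ and $\Gamma$ is pointed. Theorem 2.3, applied to a bounded cross-section, shows that $\Gamma$ has at most $\Phi(n,d)+1$ extreme rays. The vertices of $\Pi$ span distinct extreme rays on which $a_j$ is negative. Since $x_1\ne0$ is a conic combination of extreme rays and $\langle a_j,x_1\rangle=0$, at least one extreme ray is not of this kind. This proves (i).

Assertion (ii) is trivial if $n=2$ or $d=0$, since then $\Phi(n,d)=1$. In the remaining cases let
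$$\Gamma=\{x\in\mathbb R^n\mid\langle a_i,x\rangle\le0,\ i<m\}$$
be the cone over the extremal polytope of Theorem 2.3 with $k=n-1$. Choose $a_m$ positive on one extreme ray of $\Gamma$ and negative on the other $\Phi(n,d)$ rays. Take $(\bar x,\bar x^*)=(0,0)$, and take $-u\in\operatorname{int}\Gamma$ so close to the first ray that $\langle a_m,u\rangle<0$. Then $I_<=\{m\}$ and $I_0=\emptyset$.

A generator $x$ of any of the other rays is admissible, so
$$v_x:=\sum_{i\in I(x)}a_i\in D(u).$$
The form $v_x$ is nonpositive on $\Gamma$ and vanishes there only on the ray of $x$. For two different rays, $(v_x+v_{x'})/2$ is therefore negative on $\Gamma\setminus\{0\}$. By (3.1), however, each element of $D(u)$ vanishes at a nonzero point of $\Gamma$. Thus no convex subset of $D(u)$ contains two of the $\Phi(n,d)$ points $v_x$. △

The failure of the one-cone formula is not confined to extremal examples.

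**Proposition 3.4 (necessity of linear independence).** *Suppose that the system in (1.1) is strictly feasible and has no redundant inequality. Then all values of $D^*\mathcal F(0,0)$ are convex if and only if $d=0$.*

**Proof.** Sufficiency is [7, Theorem 4.6]. For necessity, choose $u_1$ with $\langle a_i,u_1\rangle>0$ for all $i$. No two generators are proportional, so there is $u_0$ for which the ratios $\langle a_i,u_0\rangle/\langle a_i,u_1\rangle$ are distinct. After renumbering, for each $k$ some $u=u_0+tu_1$ has $I_>=\{1,\dots,k\}$ and $I_0=\emptyset$.

Every singleton is an active set, so (3.1) gives $a_1,\dots,a_k\in D(u)$. If the cone $D(u)$ is convex, then $a_1+\dots+a_k\in E(x)$ for some admissible $x$. This forces $I(x)=\{1,\dots,k\}$. Hence $a_{k+1}\notin\operatorname{span}\{a_1,\dots,a_k\}$ for each $k<m$. △

**Remark 3.5 (comparison with known results).** Lemma 3.1 is a reformulation of the formulas in [4, 7, 8]. Vertex bounds for unbounded polyhedra go back to Klee [11], and midpoint obstructions are a standard device, used for instance in [14]. The new step is the reduction of an arbitrary coderivative value to the vertices of one polyhedron, which makes the count exact.

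## 4 Lower Bounds for Upper Estimates of Coderivatives

The midpoints used in Theorem 3.3 may be very close to $D(u)$, so that theorem leaves room for short approximate formulas. We now exclude them.

**Theorem 4.1 (nontrivial estimates are asymptotically as long as exact formulas).** *Fix $d\ge1$ and $\varepsilon\in[0,1)$. Then, as $n\to\infty$,*
$$\big(1-O(n^{-1/5})\big)\,\Phi(n,d)\le\kappa_\varepsilon(n,d)\le\Phi(n,d).$$

The idea is that linear equations and projections can be imposed on a coderivative value in the limit, without increasing the defect. We use this to make many pieces look like nearly parallel subspaces, on which concentration of measure applies.

Let $B$ be a $d\times M$ matrix such that $Bx>0$ for some $x\ge0$, and put
$$D_B:=\{\lambda\in\mathbb R^M_+\mid\langle\lambda,x\rangle=0\text{ for some }x\ge0\text{ with }Bx>0\}.$$

**Lemma 4.2 (a family of coderivative values).** *Let $r\ge1$, and let $L$ be an injective linear map from $\mathbb R^{M+r}$ into a Euclidean space. Then $L(D_B\times\mathbb R^r_+)$ is a coderivative value at $(0,0)$ of rank $M+r$ and defect $d$.*

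**Proof.** First let $L$ be the identity. Take
$$\Theta:=\{(x,s)\in\mathbb R^M\times\mathbb R^r\mid x\le0,\ s\le0,\ Bx-s_1\mathbf 1\le0\},\qquad u:=(\mathbf 1,\rho\mathbf 1),$$
where $\rho>0$ exceeds every row sum of $B$. Then $I_0=\emptyset$, and $I_<$ consists of the last $d$ constraints.

If $(x,s)$ is admissible, so is $(x,0)$, and the latter has at least as large an active set. The point $(x,0)$ is admissible exactly when $x\le0$ and $Bx<0$. In that case
$$E(x,0)=\{\lambda\ge0\mid\langle\lambda,x\rangle=0\}\times\mathbb R^r_+,$$
so (3.1) gives the claim.

For general $L$, replace the generators $a_i$ by $La_i$ and $u$ by any $u'$ with $L^{T}u'=u$. Since $L^T$ is onto, the active sets of admissible points are unchanged. Each piece is replaced by its image under $L$. △

**Lemma 4.3 (sections and projections in the limit).** *Let $D\subset\mathbb R^n$ be a nonempty finite union of polyhedral cones, and let $H$ and $G$ be matrices with $n$ columns. Put*
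$$Z:=G(D\cap\ker H),\qquad L_ty:=(tHy,\ Gy,\ y/t),\quad t>0.\tag{4.1}$$
*Then for each $y\in\ker H$,*
$$\lim_{t\to\infty}\|L_ty\|=\|Gy\|,\qquad \liminf_{t\to\infty}\operatorname{dist}(L_ty;L_tD)\ge\operatorname{dist}(Gy;Z).$$

**Proof.** The first limit is clear. Let $L_ty_t$, with $y_t\in D$, be a point of $L_tD$ nearest to $L_ty$. Since $0\in D$, these points stay bounded, and so $Hy_t\to0$. Applying Theorem 2.4 to each piece of $D$ gives $\operatorname{dist}(Gy_t;Z)\to0$. Finally,
$$\|L_ty-L_ty_t\|\ge\|Gy-Gy_t\|\ge\operatorname{dist}(Gy;Z)-\operatorname{dist}(Gy_t;Z).\qquad\triangle$$

**Proof of Theorem 4.1.** The upper bound is Theorem 3.3(i). For the lower bound, fix $\delta>0$ with $(1+\delta^2)^{-1/2}>\varepsilon$. For large $n$ set
$$q:=\lceil n^{1/5}\rceil,\qquad N:=\lfloor(n-n^{4/5})/q\rfloor,\qquad M:=qN,$$
$$\ell:=\lceil\log_2n\rceil,\qquad R:=\lceil n^{2/5}\rceil,\qquad g:=q(\ell+1)R.$$
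Then $n^{4/5}\le n-M=O(n^{4/5})$ and $g=O(n^{3/5}\log n)$.

*Step 1: the matrix $B$.* Take the simple polytope of Theorem 2.3 with dimension $M-d$ and $M$ facets. In slack variables it has the form $\{x\in\mathbb R^M_+\mid B_0x=b\}$, where $B_0$ has $d$ rows. By simplicity, each of its points has at least $d$ positive coordinates, and its vertices have distinct supports of size $d$.

Thus $b$ lies outside the closed union of the cones generated by fewer than $d$ columns of $B_0$. Choose an open simplicial cone that contains $b$ and misses this union. Let $T$ be an invertible matrix mapping it onto the open positive orthant, and put $B:=TB_0$. Then:

* every $\lambda\in D_B$ has at least $d$ zero coordinates;
* every $\lambda\ge0$ that vanishes on the support of a vertex belongs to $D_B$.

Divide the $M$ coordinates into $q$ blocks of size $N$. Index them by pairs $(\beta,\sigma)$, where $\beta$ is the block and $\sigma$ runs over $N$ distinct words in $\{0,1\}^\ell$. Let $\mathcal S$ be the family of vertex supports that meet each block at most once. At most $M^d/q$ sets of size $d$ meet some block twice. Hence
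$$n^d\ge|\mathcal S|\ge\Phi(M-d+1,d)-M^d/q=\big(1-O(n^{-1/5})\big)\Phi(n,d).\tag{4.2}$$

*Step 2: the matrices $H$ and $G$.* Let $D:=D_B\times\mathbb R_+^{n-M}$. Among the last $n-M$ coordinates single out
$$\tau,\qquad w_\beta,\ \bar w_\beta,\ z_{\beta l},\ \bar z_{\beta l}\quad(\beta\le q,\ l\le\ell),\qquad p,p',s,s'\in\mathbb R^g_+.$$
There are $O(g)$ of these, so they fit when $n$ is large. Let $c=(c_1,\dots,c_g)$ list each of the variables $w_\beta$ and $z_{\beta l}$ exactly $R$ times.

The system $Hy=0$ sets the unused coordinates to zero and imposes
$$w_\beta+\bar w_\beta=\tau,\qquad z_{\beta l}+\bar z_{\beta l}=w_\beta,\qquad\sum_\beta w_\beta=d\tau,\tag{4.3}$$
$$\lambda_{\beta\sigma}=\bar w_\beta+\sum_{l:\,\sigma_l=0}z_{\beta l}+\sum_{l:\,\sigma_l=1}\bar z_{\beta l},\tag{4.4}$$
$$p+p'=c,\qquad s+s'=\tau\mathbf 1-c.\tag{4.5}$$
Define
$$Gy:=\big(p-p'+s-s',\ \delta(p-p')\big)\in\mathbb R^g\times\mathbb R^g.$$

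*Step 3: the set $Z$ in (4.1).* Let $y\in D\cap\ker H$. If $\tau=0$, then $y=0$.

Suppose that $\tau>0$. By (4.3) and (4.4), $\lambda_{\beta\sigma}=0$ exactly when $w_\beta=\tau$ and $z_\beta=\tau\sigma$. Each block therefore contains at most one zero of $\lambda$, and by Step 1 at least $d$ blocks contain one. Since $\sum w_\beta=d\tau$, exactly $d$ blocks do, and $w_\beta=0$, $z_\beta=0$ in all the others.

Consequently $c\in\{0,\tau\}^g$. By (4.5), for each $k$ either $p_k=p_k'=0$ or $s_k=s_k'=0$. This shows that
$$Z\subset\{(\zeta_1,\zeta_2)\mid\|\zeta_2\|\le\delta\|\zeta_1\|\}.$$
The distance from $(0,\zeta_2)$ to the set on the right is $(1+\delta^2)^{-1/2}\|\zeta_2\|$. Hence, for all $\zeta_1,\zeta_2\in\mathbb R^g$,
$$\operatorname{dist}((\zeta_1,\zeta_2);Z)\ge(1+\delta^2)^{-1/2}\|\zeta_2\|-\|\zeta_1\|.\tag{4.6}$$

*Step 4: test points.* Given $S\in\mathcal S$, set $\tau=1$. Put $(w_\beta,z_\beta)=(1,\sigma)$ for $(\beta,\sigma)\in S$, and $(w_\beta,z_\beta)=(0,0)$ in the other blocks. Equations (4.3) and (4.4) then determine nonnegative $\bar w,\bar z,\lambda$. Moreover, $\lambda$ vanishes on $S$, so $\lambda\in D_B$.

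Denote the resulting list $c$ by $c_S\in\{0,1\}^g$. Since $(w,z)$ determines $S$, two different words $c_S$ differ in at least $R$ places. For each $\xi\in\{-1,1\}^g$ choose
$$p,\,p'=c_S\circ(\mathbf 1\pm\xi)/2,\qquad s,\,s'=(\mathbf 1-c_S)\circ(\mathbf 1\pm\xi)/2.$$
This gives a point $y_{S,\xi}\in D\cap\ker H$ with $Gy_{S,\xi}=(\xi,\ \delta\,c_S\circ\xi)$.

Let $h:=\sqrt{2gd\ln n}$, so that $h=O(n^{3/10}\log n)=o(R)$. Call $y_{S,\xi}$ and $y_{S',\xi'}$ *opposite* if $S\ne S'$ and the Hamming distance between $\xi$ and $-\xi'$ is at most $h$.

For an opposite pair, write $(\zeta_1,\zeta_2)=G(y_{S,\xi}+y_{S',\xi'})$. Then $\|\zeta_1\|\le2\sqrt h$. In at least $R-h$ places the words $c_S$ and $c_{S'}$ differ, and there the entry of $\zeta_2$ is $\pm\delta$. Hence $\|\zeta_2\|\ge\delta\sqrt{R-h}$, and $\|\zeta_1\|/\|\zeta_2\|\to0$ uniformly as $n\to\infty$.

By (4.6) and the choice of $\delta$, for all large $n$ the midpoint $y$ of every opposite pair satisfies $\operatorname{dist}(Gy;Z)>\varepsilon\|Gy\|$. There are finitely many such pairs. Lemma 4.3 therefore provides a single $t$ for which all their midpoints satisfy
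$$\operatorname{dist}(L_ty;L_tD)>\varepsilon\|L_ty\|.\tag{4.7}$$

*Step 5: counting.* By Lemma 4.2, $L_tD$ is a coderivative value of rank $n$ and defect $d$. Suppose that it has an $\varepsilon$-estimate consisting of fewer than $|\mathcal S|$ convex sets.

For each $S\in\mathcal S$, choose one of these sets that contains $L_ty_{S,\xi}$ for a fraction at least $n^{-d}$ of all $\xi$. The same convex set $C$ is chosen for two supports $S\ne S'$. Apply Theorem 2.5 with $\alpha=n^{-d}$ to
$$\{\xi\mid L_ty_{S,\xi}\in C\}\quad\text{and}\quad\{-\xi'\mid L_ty_{S',\xi'}\in C\}.$$
It shows that $C$ contains the images of an opposite pair, and hence their midpoint. This contradicts (4.7). Thus $\kappa_\varepsilon(n,d)\ge|\mathcal S|$, and (4.2) completes the proof. △

**Remark 4.4 (scope and sources).** Equations (4.5) are the usual lifting of a two-term disjunction; see Balas [1]. The theorem is a worst-case statement: its generators become ill-conditioned as $t$ grows, and we make no claim for families with uniformly bounded condition numbers. The bound does not come from a degenerate choice of $u$. In the construction $I_0=\emptyset$, so the value is the same for all nearby $u$.

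## 5 Computational Complexity of Coderivatives

In this section $X$ is Euclidean and the data are rational. The *strong exponential time hypothesis* (SETH), which originates in [10], says that for every $\gamma>0$ there is $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\gamma)\nu})$.

Fix $\delta\in(0,1/2)$. An instance of the *gap problem* consists of $m$ integer generators in dimension $O(m)$, an integer vector $u$, and a coordinate unit vector $v$. All entries are bounded by a fixed polynomial in $m$, and $(\bar x,\bar x^*)=(0,0)$. The task is to distinguish
$$\operatorname{dist}(v;D(u))\le\delta\qquad\text{from}\qquad\operatorname{dist}(v;D(u))\ge1-\delta.$$

**Theorem 5.1 (the defect as the exponent of the running time).**

**(i)** *For arbitrary rational data, $\operatorname{dist}(v;D(u))^2$ can be computed in time $m^d$ times a polynomial in the input length. This polynomial does not depend on $d$.*

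**(ii)** *The gap problem with unrestricted defect is NP-hard.*

**(iii)** *Under SETH, there are no fixed $d\ge3$ and $\gamma>0$ for which the gap problem with defect $d$ can be solved in time $O(m^{d-\gamma})$.*

**Proof.** For (i) we use Theorem 3.2. Each active set $Q$ of an admissible point is realized by a solution of
$$\langle\bar x^*,x\rangle=0,\qquad\langle a_i,x\rangle=0\ \ (i\in Q),\qquad\langle a_i,x\rangle\le-1\ \ (i\notin Q).$$
This system has a solution of polynomial bit length, so $\eta$ can be chosen in advance with polynomial bit length. The vertices of $\Pi$ are found by trying $\binom{m-1}{n-1}\le m^d$ sets of active inequalities. The squared distance to each $E(x)$ is the value of a convex quadratic program, which is computable in polynomial time [12].

For (ii) and (iii), take a CNF formula with $\nu=d\ell$ variables and $c$ clauses, with no literal repeated within a clause. As in [18], divide the variables into $d$ blocks of size $\ell$. Use $M=d2^\ell$ coordinates $\lambda_{\beta\sigma}$, one for each block $\beta$ and each assignment $\sigma$ of that block. Let the rows of $B$ be the indicator vectors of the blocks. Then $D_B$ consists of the vectors $\lambda\ge0$ with a zero in every block.

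Add nonnegative coordinates $\tau$, $z_a$ for each of the $2\nu$ literals $a$, and $s_C$ for each clause $C$. This gives $D=D_B\times\mathbb R^{n-M}_+$ with $n=M+1+2\nu+c$. Let $Gy:=\tau$, and let $Hy=0$ be the system
$$\lambda_{\beta\sigma}-\sum_{a\text{ in block }\beta,\ \text{false under }\sigma}z_a=0,\qquad\sum_{a\in C}z_a-\tau-s_C=0.$$
Take $t:=\lceil n^2/\delta\rceil$ in (4.1) and $v:=(0,1,0)$.

By the proof of Lemma 4.2, $L_tD$ is the coderivative value for the integer generators $tL_ta_i$ and the integer argument $(0,0,u)$, with $\rho=2^\ell+1$. Here we use that positive scalings of the generators or of the argument do not change (3.1). The dimension is at most $2n+1$, and all entries are polynomially bounded in $m=n+d$.

If the formula is satisfiable, set $\tau=1$ and let the $z_a$ be the truth values under a satisfying assignment. The equations determine a point $y\in D\cap\ker H$ with entries at most $n$. Hence
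$$\|v-L_ty\|=\|y\|/t\le n^{3/2}/t\le\delta.$$

If the formula is unsatisfiable, take any $y\in D$ and choose a zero of $\lambda$ in each block. These zeros define an assignment. In each block, the coordinates $z_a$ of its false literals sum to at most $\|Hy\|$. The row of $H$ belonging to a violated clause now gives $\tau\le(d+1)\|Hy\|$. Therefore
$$\langle v,L_ty\rangle=\tau\le\frac{d+1}{t}\,\|L_ty\|\le\delta\|L_ty\|.$$
It follows that $\operatorname{dist}(v;L_tD)\ge\sqrt{1-\delta^2}\ge1-\delta$.

Taking $\ell=1$ proves (ii). For (iii), fix $d\ge3$ and add dummy variables so that $d$ divides $\nu$. A $k$-CNF formula gives $m=O(2^{\nu/d})$, and the instance is built in time $m^{2+o(1)}$. We may assume that $\gamma<1$. An $O(m^{d-\gamma})$ algorithm would then solve $k$-SAT in time $O(2^{(1-\gamma/d)\nu})$ for every $k$, contrary to SETH. △

Exact membership is hard already for very simple polyhedra.

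**Proposition 5.2 (membership in the coderivative).** *Deciding whether $v\in D^*\mathcal F(0,0)(u)$ is NP-complete, even when $\Theta$ is the epigraph of the maximum norm. For general $\Theta$, the problem is W[1]-hard with the defect as parameter.*

**Proof.** By Lemma 3.1, an active set is a certificate that can be checked by linear programming. The problem is therefore in NP.

For hardness, let $V=\{x\in\mathbb R^k\mid Cx\le b\}$ be a full-dimensional polytope given by $k+d$ inequalities. The cone
$$\Theta:=\{(x,s,t)\mid Cx\le tb,\ 0\le s\le t\}$$
has defect $d$. For $u=(0,-1,0)$, the constraint $s\le t$ forms $I_<$, the constraint $s\ge0$ forms $I_>$, and the rest form $I_0$.

The maximal active sets of admissible points occur at $(x,0,1)$ with $x$ a vertex of $V$. At such a point,
$$E(x,0,1)=\{(y,\mu,\omega)\mid\mu\le0,\ \langle y,x\rangle+\omega=0\}.$$
Thus $(y,0,\omega)\in D(u)$ exactly when the affine function $\langle y,\cdot\rangle+\omega$ vanishes at a vertex of $V$.

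For $V=[0,1]^k$ this is Subset Sum. The change of variables $(x,s)\mapsto2(x,s)-t\mathbf 1$ turns the corresponding $\Theta$ into the epigraph of the maximum norm.

For the last assertion we use Perfect Code, which is W[1]-hard in $d$ by [5]. It asks whether a graph on $\{1,\dots,N\}$ has $d$ closed neighborhoods that partition its vertex set. Encode each closed neighborhood $W$ by the number $\sum_{i\in W}(d+1)^i$. Adding $d$ such numbers produces no carries in base $d+1$. So the answer is yes exactly when $d$ of them, with repetition allowed, sum to $\sum_{i=1}^N(d+1)^i$. This asks whether an affine function vanishes at a vertex of a product of $d$ simplices with $N$ vertices each. Such a product has $d$ more facets than its dimension. △

**Remark 5.3 (comparison with known results on complexity).** The hardness of finding a vertex with a prescribed objective value is classical [3]; Proposition 5.2 identifies that problem inside the coderivative. Recent lower bounds concern first-order stationarity of piecewise affine functions, parameterized by dimension [19], and Lipschitz constants of parametric quadratic programs [13]. We know of no earlier published lower bounds on the length of polyhedral coderivative formulas or estimates, or on their computational cost in terms of the defect.

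**Remark 5.4 (stationarity conditions).** Consider minimizing a linear function of $(x,p)$ subject to $p\in N(x;\Theta)$. By Proposition 5.2, checking M-stationarity of the origin, that is, stationarity with respect to the limiting normal cone, is NP-complete. In contrast, the stronger condition based on the Fréchet normal cone is a linear feasibility problem by [7, Theorem 3.4]. For each fixed defect, M-stationarity can be checked in polynomial time by Theorem 5.1(i).

## References

[1] E. Balas, *Disjunctive programming*, Ann. Discrete Math., 5 (1979), pp. 3–51.

[2] L. Ban, B. S. Mordukhovich and W. Song, *Lipschitzian stability of parametric variational inequalities over generalized polyhedra in Banach spaces*, Nonlinear Anal., 74 (2011), pp. 441–461.

[3] R. Chandrasekaran, S. N. Kabadi and K. G. Murty, *Some NP-complete problems in linear programming*, Oper. Res. Lett., 1 (1982), pp. 101–104.

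[4] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087–1105.

[5] R. G. Downey and M. R. Fellows, *Fixed-parameter tractability and completeness II: On completeness for W[1]*, Theoret. Comput. Sci., 141 (1995), pp. 109–131.

[6] H. Gfrerer and J. V. Outrata, *On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications*, arXiv:1611.08236, 2016.

[7] R. Henrion, B. S. Mordukhovich and N. M. Nam, *Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities*, SIAM J. Optim., 20 (2010), pp. 2199–2227. Numbering refers to WIAS Preprint 1399, 2009.

[8] R. Henrion and W. Römisch, *On M-stationary points for a stochastic equilibrium problem under equilibrium constraints in electricity spot market modeling*, Appl. Math., 52 (2007), pp. 473–494.

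[9] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[10] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci., 62 (2001), pp. 367–375.

[11] V. Klee, *Polytope pairs and their relationship to linear programming*, Acta Math., 133 (1974), pp. 1–25.

[12] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20 (1980), pp. 223–228.

[13] X. Li, K. Liu and K. You, *APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs*, arXiv:2606.03862, 2026.

[14] M. Lubin, J. P. Vielma and I. Zadik, *Mixed-integer convex representability*, Math. Oper. Res., 47 (2022), pp. 720–749.

[15] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

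[16] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika, 17 (1970), pp. 179–184.

[17] B. S. Mordukhovich and M. E. Sarabi, *Generalized differentiation of piecewise linear functions in second-order variational analysis*, Nonlinear Anal., 132 (2016), pp. 240–273.

[18] M. Pătraşcu and R. Williams, *On the possibility of faster SAT algorithms*, in Proc. 21st ACM–SIAM Symposium on Discrete Algorithms, 2010, pp. 1065–1075.

[19] Y. Ye, *Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses*, arXiv:2605.10219, 2026.
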